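# Self-Adaptation and Global Convergence: An Exact Criterion for Success Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

An elitist evolution strategy that controls its step size by a success rule may stay near a local optimum forever. This paper determines which monotone success rules and which spherically symmetric, unimodal mutation distributions with full support avoid this under random initialization. The problem class consists of the coercive functions that are either Morse functions or continuous, subanalytic and free of plateaus. Almost sure convergence to the global minimum holds on this class if and only if the logarithm of the step size has zero drift on linear functions and the mutation vector has an infinite logarithmic moment. If the global minimizer is unique and nondegenerate, then such an algorithm is still at distance at least $\exp(-k^{1/2+o(1)})$ from it after $k$ stages, and a suitable distribution attains this bound.

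## 1 Introduction

The success rule of Rechenberg (1973) enlarges the step size of an evolution strategy (ES) when improvements are frequent and reduces it when they are rare. In the simplest version the step size is multiplied by $\gamma_1>1$ after a success and by $\gamma_2<1$ after a failure. Rudolph (1999; 2001) showed that, with Gaussian or Cauchy mutations, such a rule may miss the global optimum with positive probability. He also gave slower step size schedules that do escape from his local optimum, and he raised the question whether some other mutation distribution works with the original schedule. Greenwood and Zhu (2001) proposed to modify the rule instead.

Later theory has concentrated on local properties. Auger and Hansen (2013) and Akimoto et al. (2018) proved linear convergence on unimodal functions. Glasmachers (2020) and He (2026) proved that the $(1+1)$-ES comes arbitrarily close to stationarity on broad classes of non-convex functions. These results concern Gaussian mutations and rules with $\gamma_1\gamma_2>1$. For the related method of probabilistic direct search, Gratton et al. (2015) obtained convergence to stationarity when the step size tends to grow on linear functions. Huang and Zhang (2026) obtained non-convergence when it tends to shrink, and noted that the boundary case is not covered by either general analysis. None of these results guarantees escape from a local minimum.

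Rudolph's question has a negative answer if the algorithm starts exactly at a local minimizer (see Section 4.2). The question studied here is what happens under random initialization: *which pairs of a success rule and a mutation distribution converge to the global optimum?* The answer lies precisely on the boundary just mentioned. Let the mutation vector $Z$ have a positive, spherically symmetric and unimodal density, and consider the coercive functions that are Morse, or continuous and subanalytic without plateaus. Then the simplest version of the rule converges globally on this class if and only if
$$\gamma_1\gamma_2=1\qquad\text{and}\qquad \mathsf E\log^+\|Z\|=\infty .$$
The criterion is proven in a form that includes several offspring and success rates measured over several generations. No lower bound on the step size, restart or iteration counter is involved.

The reason is as follows. In the boundary case the logarithm of the step size moves like a symmetric random walk whenever the steps are much shorter than the distance to the local minimizer. Typically it spends about $j$ iterations near the value $-j$, rather than a bounded number. At this step size a mutation can cross a fixed hill if $\log\|Z\|\approx j$, which suggests the series $\sum_j j\,\mathsf P\{\log\|Z\|\approx j\}$. The main difficulty is that a heavy tail itself gives the walk a drift, and that the objective function may have ridges and degenerate minima.

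Section 2 fixes the algorithm and the problem class and derives criteria for success and failure. Section 3 proves the characterization. Section 4 determines the convergence velocity and shows that exceptional starting points and plateaus must be excluded. Section 5 contains a discussion.

## 2 Description of the Scenario

### 2.1 Algorithm

Let $g:\mathbb R^n\to\mathbb R$ be the function to be minimized. Fix integers $m,\lambda\ge1$ and factors
$$0<\Gamma(0)\le\Gamma(1)\le\dots\le\Gamma(m),\qquad \Gamma(0)<1<\Gamma(m).$$
Stage $k\ge 0$ begins with a parent $X_k$ and a step size $\ell_k>0$, and it consists of $m$ generations. In each generation, $\lambda$ offspring are produced by adding independent copies of $\ell_kZ$ to the current parent. The production of one offspring is called a *trial*. A trial is *successful* if the offspring is strictly better than its parent. If a generation contains a successful trial, then it is called successful and its best offspring (the first one in case of a tie) becomes the parent. The parent at the end of the stage is $X_{k+1}$, and
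$$\ell_{k+1}=\Gamma(s_k)\,\ell_k, \tag{1}$$
where $s_k$ is the number of successful generations. The case $m=\lambda=1$, $\Gamma(1)=\gamma_1$, $\Gamma(0)=\gamma_2$ is the basic algorithm of Rudolph (1999).

Put $L_k=-\log\ell_k$, $a=-\log\Gamma(0)$ and $b=\max\{a,\log\Gamma(m)\}$. The increments of $L_k$ lie in $[-b,a]$. On a non-constant linear function they are distributed like
$$J=-\log\Gamma(s),\qquad s\sim\mathrm{Bin}(m,1-2^{-\lambda}).$$
Let $\mu=\mathsf EJ$. The rule is termed *balanced* if $\mu=0$. For $m=1$ this means $\gamma_1^{2^\lambda-1}\gamma_2=1$. The $1/5$-success rule with $m=5$ and $\lambda=1$, which applies $\gamma_2$ if $s_k=0$ and $\gamma_1$ if $s_k\ge2$, is balanced if $\gamma_1^{26}\gamma_2=1$.

Throughout, $Z$ has a density $f_0(\|z\|)$ with $f_0$ positive and nonincreasing on $(0,\infty)$. Such a density is a mixture of uniform densities on centered balls. Hence one may write $Z=e^{\xi}V$, where $V$ is uniform on the unit ball and the real random variable $\xi$ is independent of $V$. Given its *radius* $r=\ell_ke^\xi$, a trial is uniform on the ball $B(x,r)$ around its parent $x$. Since $\log\|V\|$ is integrable, $\mathsf E\log^+\|Z\|=\infty$ if and only if $\mathsf E\xi^+=\infty$.

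The distribution enters the analysis through
$$\varphi(u)=\mathsf E\,e^{-|\xi-u|/2},\qquad \psi(u)=\mathsf E\min\{1,e^{(\xi-u)/2}\}.$$
Both functions are positive, and a shift of the argument by $s$ changes them by at most a factor $e^{|s|/2}$. The function $\psi$ is nonincreasing, and
$$\varphi(u)\le\psi(u)\le \mathsf P\{\xi\ge u/2\}+e^{-u/4},\qquad \int_{\mathbb R}\varphi=4 . \tag{2}$$
If $\mathsf E\xi^+<\infty$, then Fubini's theorem gives $\int_0^\infty\psi<\infty$ and $\int_0^\infty u\varphi(u)\,du<\infty$.

### 2.2 Problem Class

A function is *coercive* if $g(x)\to\infty$ as $\|x\|\to\infty$. Let $\mathcal G$ be the class of coercive functions $g:\mathbb R^n\to\mathbb R$ such that either

- $g$ is continuous, has a subanalytic graph, and is not constant on any open ball, or
- $g$ is a Morse function, i.e., $g$ is $C^2$ and its Hessian is regular at every critical point.

The first alternative includes all coercive real-analytic functions, for instance Rastrigin's. It also includes the coercive functions without plateaus that are built from analytic functions by finitely many sums, products, maxima and minima. Thus ridges, degenerate minima and continua of local minimizers are allowed.

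A local minimizer $x^\circ$ is *nondegenerate* if $g$ is $C^2$ near $x^\circ$ with positive definite Hessian. In this case choose $r_0$ such that the Hessian is positive definite on the closed ball $B(x^\circ,r_0)$. Then choose $t>g(x^\circ)$ such that the *basin*
$$Q=\{x\in B(x^\circ,r_0):g(x)\le t\}$$
is contained in $B(x^\circ,r_0/2)$. The *confined algorithm* starts in $Q\setminus\{x^\circ\}$ and treats all offspring outside $Q$ as unsuccessful.

### 2.3 Criteria for Success or Failure

In what follows $c$ and $C$ denote positive constants whose values may change from line to line. They may depend on the algorithm, on $g$, and on the level set or basin under consideration. They do not depend on the state of the algorithm unless this is stated.

#### 2.3.1 Criterion for Success

Let $g$ be continuous and coercive, and let $X_0\in K=\{g\le t\}$ with $t>\min g$. Put $d=\log\operatorname{diam}K$ and
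$$w(L)=\mathsf P\{d\le \xi-L\le d+2b+1\}.$$
For $\min g<t'\le t$ choose an open ball $O\subset\{g<t'\}$. The first trial of stage $k$ has a radius between $e^d$ and $e^{d+2b+1}$ with probability $w(L_k)$. Given such a radius, it lands in $O$ with probability at least a positive constant depending on $O$. By the conditional Borel–Cantelli lemma, the condition
$$H:=\sum_{k\ge0}w(L_k)=\infty\quad\text{almost surely} \tag{3}$$
therefore implies that $g(X_k)\to\min g$ almost surely.

#### 2.3.2 Criterion for Failure

Let $g$ be continuous and coercive with a basin $Q$ as above, and run the confined algorithm. Call a trial *dangerous* if it lands in $\{g\le t\}\setminus Q$. This set is bounded and has distance at least $r_0/2$ from $Q$. A trial of radius $r$ is thus dangerous with probability at most $C\min\{r,1/r\}^{1/2}$, and the expected number of dangerous trials in stage $k$ is at most $C\,\mathsf E\varphi(L_k)$. Suppose that
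$$\mathsf E\sum_{k\ge0}\varphi(L_k)<\infty\quad\text{for the confined algorithm.} \tag{4}$$
Then there is a fixed finite set $I$ of indices which, with positive probability, is exactly the set of dangerous trials.

Replace the mutation vectors with indices in $I$ by independent copies. This does not change the law of the sequence of mutation vectors. With positive conditional probability all the new vectors, applied to the original parents and step sizes, lead to points outside the compact set $\{g\le t\}$. The confined trajectory is then unchanged and has no dangerous trial at all. In the absence of dangerous trials the true and the confined algorithm coincide. Hence (4) implies that the true algorithm stays in $Q$ forever with positive probability.

## 3 Analysis

Two situations are treated simultaneously.

- **Situation I.** Here $g\in\mathcal G$, $K=\{g\le t\}$, and the true algorithm starts in $K$.
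- **Situation II.** Here $K=Q$ is a basin and the algorithm is the confined one.

In both situations a trial $Y$ with parent $x$ is successful if and only if $Y\in K$ and $g(Y)<g(x)$. The first lemma supplies a length $\rho(x)$ below which $g$ behaves like a linear function, and it shows that long steps rarely land where this length is small.

**Lemma 1** *There is a $1$-Lipschitz function $\rho:K\to[0,1]$, vanishing only on a null set, with the following properties. If $x\in K$, $\rho(x)>0$, $r,\varepsilon>0$, and $Y$ is uniform on $B(x,r)$, then*
$$\mathsf P\{Y\in K,\ \rho(Y)\le\varepsilon r\}\le C\varepsilon, \tag{5}$$
$$\big|\mathsf P\{Y\text{ is successful}\}-\tfrac12\big|\le C\,r/\rho(x). \tag{6}$$
*In Situation II one may take $\rho=c_0\sqrt{g-g(x^\circ)}$ with a constant $c_0>0$.*

**Proof:**
Two known facts about subanalytic sets are needed, besides the basic closure and dimension properties (van den Dries and Miller 1996).

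(a) If $h$ is a bounded subanalytic function with bounded support, then there is a closed subanalytic set $\mathcal S$ of dimension less than $n$ outside of which $h$ is $C^1$ and $\|\nabla h(x)\|\le C|h(x)|/\operatorname{dist}(x,\mathcal S)$. This is due to Parusiński (1994); see Theorem 4 in Fefferman and Luli (2021).

(b) If $\mathcal S$ is a compact subanalytic set of dimension less than $n$, then for $\varepsilon\le1$ its intersection with any ball of radius $r$ can be covered by $C\varepsilon^{1-n}$ balls of radius $\varepsilon r$, where $C$ depends only on $\mathcal S$ (Yomdin and Comte 2004, Chapter 5).

Consider Situation I. Let $B$ be an open ball containing $K$ and write $\nu=\nabla g/\|\nabla g\|$. There is a compact subanalytic set $\mathcal S\supset\partial B$ of dimension less than $n$ such that, on $B\setminus\mathcal S$, the function $g$ is $C^2$ without critical points and
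$$\|\mathrm D\nu(x)\|\le C/\operatorname{dist}(x,\mathcal S). \tag{7}$$
For a Morse function, take $\partial B$ together with the finitely many critical points in $B$. A subanalytic $g$ is $C^2$ on $B$ outside a subanalytic set of dimension less than $n$. Its critical set also has dimension less than $n$, because there are no plateaus. Apply (a) to the components of $\nu$, set equal to zero outside $B$ and wherever they are undefined. Then let $\mathcal S$ be the union of $\partial B$ and the closures of the parts in $B$ of all these exceptional sets.

Put $\rho=\min\{1,\operatorname{dist}(\cdot,\mathcal S)\}$. Inequality (5) is trivial for $\varepsilon>1$, so let $\varepsilon\le 1$. If $\varepsilon r<1$, it follows from (b). If $\varepsilon r\ge1$, it follows from $\mathsf P\{Y\in K\}\le Cr^{-n}\le C\varepsilon$.

For (6) one may assume $r\le\rho(x)/2$. By (7), $\nu$ differs from $\nu(x)$ by at most $Cr/\rho(x)$ on $B(x,r)$. If $|\langle\nu(x),Y-x\rangle|>(Cr/\rho(x))\|Y-x\|$, then $g$ is strictly monotone along the segment from $x$ to $Y$, in the direction given by the sign of $\langle\nu(x),Y-x\rangle$. The remaining points have probability at most $Cr/\rho(x)$. This gives (6).

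In Situation II, the function $\sqrt{g-g(x^\circ)}$ is Lipschitz on $B(x^\circ,r_0)$ and comparable to $\|x-x^\circ\|$. Choose $c_0$ so small that $\rho$ is $1$-Lipschitz and at most $1$ on this ball. The set $\{\rho\le\varepsilon r\}$ lies in $B(x^\circ,C\varepsilon r)$, which gives (5). Since (7) holds on $B(x^\circ,r_0)$ with $\mathcal S=\{x^\circ\}$, inequality (6) follows as before. □

From now on let $\rho(X_0)>0$. Since $Z$ has a density, all later parents have this property almost surely. Define
$$D_k=-\log\rho(X_k)\ge0,\qquad U_k=L_k-D_k=\log\big(\rho(X_k)/\ell_k\big).$$
A large value of $U_k$ means that the step size is much too small. The symbol $\Delta$ denotes the increment during one stage. In estimates of increments, $\mathsf P$ and $\mathsf E$ are conditional on the present state.

**Lemma 2** *The following estimates hold in every state.*

1. $\mathsf E\big((\Delta D)^+\big)^2\le C$ *and* $\mathsf E(\Delta D)^+\le C\varphi(U)$.
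2. $\mathsf E\big[\Delta L+(\Delta D)^-\big]\ge\mu-C\varphi(U)$.
3. *$\Delta L$ can be coupled with $J$ so that $\mathsf P\{\Delta L\ne J\}\le C\psi(U)$. In particular, $|\mathsf E\Delta L-\mu|\le C\psi(U)$ and $\mathsf P\{\Delta L=a\}\ge2^{-m\lambda}-C\psi(U)$.*
4. $\mathsf P\{\Delta U\ge a,\ \Delta D\le0\}\ge c$.

**Proof:**
Condition on the radii $r_1,\dots,r_{m\lambda}$ of the trials of the stage. Let $\rho_0$ be the value of $\rho$ at the beginning of the stage, and put
$$\eta=\max_i\min\{r_i/\rho_0,\ \rho_0/r_i\}.$$
The average of $\sqrt\eta$ over the radii is at most $m\lambda\varphi(U)$. It therefore suffices to prove the first two statements with $\sqrt\eta$ in place of $\varphi(U)$.

Let $\varepsilon\le1/2$. A trial with parent $x$ and radius $r$ can reach a point of $K$ with $\rho\le\varepsilon\rho(x)$ only if $r\ge\rho(x)/2$. By (5), this event has probability at most $C\varepsilon$. The increase of $D$ in each generation thus has an exponential tail, uniformly in the radii. This proves the second moment bound. The other bounds in 1 and 2 are now trivial if $\eta>1/(2m)$, so assume $\eta\le1/(2m)$.

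Each trial is either *short*, with $r_i\le\eta\rho_0$, or *long*, with $r_i\ge\rho_0/\eta$. Let $\mathcal E_1$ be the event that some long trial lands at a point of $K$ with $\rho\le2e^{2b}\rho_0$. By (5), $\mathsf P(\mathcal E_1)\le C\eta$. Outside $\mathcal E_1$, all parents of the stage satisfy $\rho\ge(1-m\eta)\rho_0\ge\rho_0/2$, and hence $(\Delta D)^+\le C\eta$. On $\mathcal E_1$ the Cauchy–Schwarz inequality gives $\mathsf E[(\Delta D)^+;\mathcal E_1]\le C\sqrt\eta$. This proves 1.

Attach a coin to each trial, fair conditionally on the past. For a short trial whose parent satisfies $\rho\ge\rho_0/2$, inequality (6) permits a coupling in which "heads" and "successful" disagree with probability at most $C\eta$. For all other trials toss the coin independently. Let $\mathcal E_2$ be the event of a disagreement in a coupled trial, so that $\mathsf P(\mathcal E_2)\le C\eta$. Realize $J$ as $-\log\Gamma(s)$, where $s$ counts the generations with at least one head.

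Suppose that neither $\mathcal E_1$ nor $\mathcal E_2$ occurs. If no long trial becomes a parent, then every successful generation contains a head, and $\Delta L\ge J$. If a long trial does become a parent, then the stage ends with $\rho\ge(2e^{2b}-m\eta)\rho_0\ge e^{2b}\rho_0$. In that case $\Delta L+(\Delta D)^-\ge b\ge J$. Since $\Delta L\ge J-2b$ in any event, statement 2 follows.

If all trials are short, then $\Delta L=J$ outside $\mathcal E_2$. Hence, for all radii, $\mathsf P\{\Delta L\neq J\}\le C\min\{1,\max_i r_i/\rho_0\}$. Averaging over the radii gives 3.

For 4, call a trial $Y$ with parent $x$ *harmless* if it is unsuccessful or if $\rho(Y)\ge e^{2b}\rho(x)$. By (5) and (6) there are constants $c_1<C_1$ such that a trial is unsuccessful with probability at least $1/4$ if $r\le c_1\rho(x)$, and harmless with probability at least $1/2$ if $r\ge C_1\rho(x)$. For intermediate $r$, it lands in $B(x,c_1\rho(x))$ and is unsuccessful with probability at least $(c_1/C_1)^n/4$. Thus all trials of the stage are harmless with probability at least $c$. On this event, either there is no success, so that $\Delta L=a$ and $\Delta D=0$, or else $\Delta D\le-2b$ and $\Delta U\ge b\ge a$. □

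### 3.1 Balanced Rules with Infinite Logarithmic Moment

Let $\mu=0$. The aim is to show that $L_k$ spends a long time near every large integer $j$. The first step shows that, with probability bounded away from zero, the step size is much too small when $L_k$ first reaches $j$. The test functions used here and below are of the kind introduced by Lamperti (1960) for processes with asymptotically vanishing drift.

**Lemma 3** *Let $\mu=0$. There is a function $F$ with $F(0)=0$ and $1\le F'\le C$ such that*
$$\mathsf E\big[\Delta F(U)-\Delta D\big]\ge0 . \tag{8}$$
*Moreover, there is an $\varepsilon\in(0,1)$ such that, for every initial state and all sufficiently large $j$, the time $\tau_j=\min\{k:L_k\ge j\}$ is almost surely finite and $\mathsf P\{U_{\tau_j}\ge\varepsilon j\}\ge\varepsilon$.*

**Proof:**
Define $F$ by $F(0)=0$ and $F'(u)=\exp\big(\kappa\int_{-\infty}^u\varphi\big)$. Then $1\le F'\le e^{4\kappa}$ and $F''=\kappa\varphi F'>0$. Convexity gives
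$$\Delta F(U)\ge F'(U)\,\Delta U+\tfrac12a^2e^{-a/2}\kappa\,\varphi(U)F'(U)\,\mathbf 1\{\Delta U\ge a\}.$$
With $\theta=1+1/F'(U)\in[1,2]$ one has
$$F'(U)\Delta U-\Delta D=F'(U)(\Delta L-\theta\Delta D)\ge F'(U)\big(\Delta L+(\Delta D)^--2(\Delta D)^+\big).$$
By Lemma 2, the left side of (8) is at least $(c\kappa-C)\varphi(U)F'(U)$, where $c$ and $C$ do not depend on $\kappa$. Fix $\kappa\ge C/c$ to obtain (8).

Let $j>L_0$ and stop the submartingale $M_k=F(U_k)-D_k$ at $\tau_j$. Since $D_k\ge0$, the stopped process is bounded above by $F(j+b)$, and so it converges almost surely. By Lemma 2.4, the unstopped process has infinitely many increments of size at least $a$, almost surely. Hence $\tau_j<\infty$, and Fatou's lemma gives $\mathsf EM_{\tau_j}\ge M_0$. On the other hand,
$$M_{\tau_j}=F(U_{\tau_j})+U_{\tau_j}-L_{\tau_j}\le(e^{4\kappa}+1)\,U_{\tau_j}^+-j .$$
Therefore $\mathsf EU_{\tau_j}^+\ge cj$ for large $j$. Since $U_{\tau_j}\le j+b\le2j$, it follows that $\mathsf P\{U_{\tau_j}\ge cj/2\}\ge c/4$. □

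Let $N_j$ be the number of stages $k\ge0$ with $|L_k-j|\le b$. The next proof is a discrete form of Tanaka's formula for local time.

**Lemma 4** *Let $\mu=0$. There are constants $\delta,h_0>0$ with the following property. If $|L_0-j|\le b$, $U_0\ge u$, and $h:=\delta\min\{u,1/\psi(u/2)\}\ge h_0$, then $\mathsf P\{N_j\ge\delta h\}\ge1/2$.*

**Proof:**
Take $\delta\le1/4$ and $h_0>\max\{1,b\}$. Put $A_k=\sum_{i<k}(D_{i+1}-D_i)^+$. Let $\sigma$ be the first $k$ such that either $|L_k-j|+A_k\ge h$, or at least $\delta h$ of the stages $i<k$ satisfy $|L_i-j|\le b$. For $k<\sigma$ one has $U_k\ge u-b-h\ge u/2$, and hence $\psi(U_k)\le\delta/h$. If $\delta$ is small, then Lemma 2.3 gives, for such $k$,
$$\mathsf E\Delta(L-j)^2=2(L-j)\,\mathsf E\Delta L+\mathsf E(\Delta L)^2\ge a^22^{-m\lambda}-C\delta\ge c .$$
Consequently $\mathsf E\sigma\le(h+b)^2/c\le Ch^2$.

The increment of $|L-j|$ is at most $b$. If $|L-j|>b$, it equals $\operatorname{sign}(L-j)\,\Delta L$. Lemmas 2.1 and 2.3 now yield
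$$\mathsf E\big[|L_\sigma-j|+A_\sigma\big]\le b+b(\delta h+1)+C\frac\delta h\,\mathsf E\sigma\le 2b+C\delta h .$$
This is at most $h/2$ if $\delta$ is small and $h_0$ is large. By Markov's inequality, the first alternative in the definition of $\sigma$ has probability at most $1/2$. □

Apply Lemma 4 at time $\tau_j$ with $u=\varepsilon j$, and put $p=\varepsilon/2$. For every initial state and all large $j$, one obtains
$$\mathsf P\{N_j\ge c\,n_j\}\ge p,\qquad\text{where } n_j=\min\{j,\ 1/\psi(\varepsilon j/2)\}. \tag{9}$$
A heavier tail makes $n_j$ smaller. The following lemma shows that this loss is always compensated.

**Lemma 5** *Let $\mathsf E\zeta^+=\infty$, $T(u)=\mathsf P\{\zeta\ge u\}$ and $q>1$. Then*
$$\mathsf E\big[\min\{\zeta,\,1/T(\zeta/q)\};\ \zeta\ge1\big]=\infty .$$

**Proof:**
Suppose that the expectation is finite, and put $a_i=q^iT(q^i)>0$. The contribution of $\{\zeta\ge q^i\}$ to the expectation tends to zero. This contribution is at least
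$$T(q^i)\min\{q^i,1/T(q^{i-1})\}=\min\{a_i,\ a_i/(q\,a_{i-1})\}.$$
Thus $a_i\le\max\{1,a_{i-1}\}$ for all large $i$. The sequence $(a_i)$ is therefore bounded, and so is $uT(u)$ for $u>0$. But then the integrand is at least $c\zeta$, which contradicts $\mathsf E\zeta^+=\infty$. □

Now consider Situation I and assume $\mathsf E\xi^+=\infty$. Put $\zeta=\xi-d-b$ and $w_j=\mathsf P\{j\le\zeta<j+1\}$. Then $w(L)\ge w_j$ whenever $|L-j|\le b$. Each stage is counted in at most $2b+1$ of the numbers $N_j$, so
$$(2b+1)H\ge\sum_{j\ge1}w_jN_j .$$
Let $q=8/\varepsilon$. For large $j$ and $j\le\zeta<j+1$, inequality (2) gives $\psi(\varepsilon j/2)\le T(\zeta/q)+1/j$. Hence $n_j\ge\frac14\min\{\zeta,1/T(\zeta/q)\}$, and Lemma 5 shows that $\sum_jw_jn_j=\infty$.

The passage from this series to $H$ follows the idea of Jeulin's lemma (Jeulin 1982). Suppose that, for some initial state and some finite $y$, one has $\mathsf P\{H\le y\}=1-p+p'$ with $p'>0$. By (9), $\mathsf P\{H\le y,\ N_j\ge cn_j\}\ge p'$ for all $j\ge j_0$, say. Then
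$$(2b+1)y\ge\sum_{j\ge j_0} w_j\,\mathsf E[N_j;H\le y]\ge cp'\sum_{j\ge j_0}w_jn_j=\infty,$$
which is absurd. Thus $\mathsf P\{H<\infty\}\le1-p$ for every initial state with $\rho>0$. By the Markov property, the conditional probability of $\{H<\infty\}$ given the first $k$ stages is at most $1-p$ for every $k$. Lévy's zero–one law now gives $\mathsf P\{H<\infty\}=0$.

Criterion (3) is therefore fulfilled whenever $X_0\in K$ and $\rho(X_0)>0$. Letting $t$ run through the integers above $\min g$, one obtains $g(X_k)\to\min g$ almost surely for all starting points outside a null set that depends only on $g$.

### 3.2 All Remaining Cases

Consider Situation II. In this subsection, bounds on expected numbers of stages may depend on the initial state. Now $\rho(X_k)$ never increases, so that $\Delta U\le\Delta L$. By convexity, a trial with parent $x$ and mutation vector $Z$ can be successful only if $\langle\nabla g(x),Z\rangle<0$, and these events are independent fair coins. Hence $\Delta L$ is stochastically at least as large as $J$. In particular,
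$$\mathsf E\Delta L\ge\mu,\qquad\mathsf P\{\Delta L=a\}\ge2^{-m\lambda}. \tag{10}$$
Given a threshold $u_1>0$, call stage $k$ *ordinary* if $U_k\le u_1$.

**Lemma 6** *Let $u_1$ be sufficiently large. The expected number of ordinary stages with $L_k\in[i,i+1)$ is bounded uniformly in $i\in\mathbb Z$. The expected number of ordinary stages with $L_k<0$ is finite.*

**Proof:**
By (5), a stage contains a success with probability at most $m\lambda\,\mathsf E\min\{1,Ce^{U-\xi}\}$. This tends to zero as $U\to-\infty$. Hence there is a $\kappa_1$ such that $\mathsf E\Delta\ell\le-c\ell$ whenever $\Gamma(0)\ell\ge\kappa_1\rho$. Take $u_1$ so large that $U<-u_1$ implies $\Gamma(0)\ell\ge\kappa_1\rho$, and $U>u_1$ implies $\Gamma(m)\ell\le\kappa_1\rho$. Consider
$$W=\max\{\ell,\kappa_1\rho\}+\kappa_2\rho .$$
If $U>u_1$, then $W$ cannot increase. If $U<-u_1$, then the maximum is attained by the step size before and after the stage, so $\mathsf E\Delta W\le-c\ell$.

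Let $|U|\le u_1$. The ball $B(x^\circ,\rho/2)$ lies within distance $C\rho$ of the parent, and $f_0$ is positive and nonincreasing. Hence the first trial lands in this ball with probability at least $c$, and in that case $\rho$ is at least halved. This gives $\mathsf E\Delta W\le\Gamma(m)\ell-c\kappa_2\rho$, which is at most $-\ell$ if $\kappa_2$ is large. Altogether,
$$\mathsf E\Delta W\le-c\,\ell\,\mathbf 1\{U\le u_1\}.$$

The expected sum of $\ell_k$ over the ordinary stages from any stopping time on is therefore at most $C$ times the value of $W$ at that time. At time $0$ this gives the second claim. At the first ordinary stage with $L_k\in[i,i+1)$ one has $W\le Ce^{-i}$, which gives the first claim. □

A maximal block of consecutive non-ordinary stages is called an *excursion*. Its *base* $L^*$ is the value of $L$ in the preceding ordinary stage, or $0$ if the excursion starts at time $0$. Since $D$ is nonnegative and nondecreasing, $L>D+u_1\ge L^*$ throughout the excursion. Its first stage satisfies $L\le L^*+C$ and $U\le C$. By Lemma 6, the expected number of excursions with base in a given unit interval is at most $C$, and so is the expected number with negative base.

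One more test function is needed. For $y\in\mathbb R$, let $\chi_y$ be the convex $C^1$ function that vanishes on $(-\infty,y]$, has second derivative $1$ on $(y,y+1+b)$, and is affine beyond this interval. Then $0\le\chi_y'\le1+b$ and, for all $z$ and $s$,
$$\chi_y(z+s)-\chi_y(z)\ge\chi_y'(z)s+\tfrac12a^2\,\mathbf 1\{y\le z<y+1,\ s\ge a\}. \tag{11}$$

**Lemma 7** *Let $G_j$ be the expected number of stages with $L_k\in[j,j+1)$, $j\in\mathbb Z$. If $\mu\ne0$, then $G_j\le C$. If $\mu=0$ and $\mathsf E\xi^+<\infty$, then $G_j\le C(1+j^+)$.*

**Proof:**
Let $\mu>0$. By (10), $\mathsf Ee^{-\theta\Delta L}\le1-c$ for a small $\theta>0$. From the first entrance into $[j,j+1)$ on, the expected sum of $e^{-\theta(L_k-j)}$ is thus at most $1/c$. This gives $G_j\le C$.

In the other cases, Lemma 6 accounts for the ordinary stages. Only excursions with base $L^*<j+1$ remain to be considered.

Let $\mu<0$. If $u_1$ is large, then Lemma 2.3 gives $\mathsf E\Delta L\le\mu/2$ during an excursion. Hence $\mathsf Ee^{\theta\Delta L}\le1-c$ there, for a small $\theta>0$. An excursion therefore contributes at most $Ce^{\theta(L^*-j)}$ to $G_j$. Summation over the bases gives $G_j\le C\sum_{i\le j}e^{\theta(i-j)}+C\le C$.

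Finally, let $\mu=0$ and $\mathsf E\xi^+<\infty$. Put $\Psi(u)=\int_u^\infty\psi$. Let $F_1(u)=\int_{u_1-b}^u\Psi$ for $u\ge u_1-b$, and $F_1(u)=0$ otherwise. This function is nondecreasing, and $F_1''=-\psi$ on $(u_1-b,\infty)$. For $U>u_1$, Taylor's formula, Lemma 2.3 and (10) give
$$\mathsf E\Delta F_1(U)\le\mathsf EF_1(U+\Delta L)-F_1(U)\le\big(C\Psi(u_1)-c\big)\psi(U).$$
Choose $u_1$ so large that the bracket is negative. Then the expected sum of $\psi(U_k)$ over an excursion is at most $C$.

Let $\tilde L_k$ be the process $L$ started at the beginning of the excursion and stopped at the next ordinary stage. By Lemma 2.3, $\mathsf E\tilde L_k\le L^*+C$ for all $k$. Moreover, $\tilde L_k\ge L^*-b$ and $j>L^*-1$. It follows that
$$\mathsf E\chi_j(\tilde L_k)\le(1+b)\,\mathsf E(\tilde L_k-L^*+b+1)\le C .$$
By (10) and (11), the expected increment of $\chi_j(L)$ is nonnegative, and it is at least $c$ when $L\in[j,j+1)$. Each excursion thus contributes at most $C$ to $G_j$. The expected number of excursions with base less than $j+1$ is at most $C(1+j^+)$, and the claim follows. □

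Since $\mathsf E\sum_k\varphi(L_k)\le C\sum_jG_j\int_j^{j+1}\varphi$, Lemma 7 and the integrability properties of $\varphi$ verify criterion (4) in all these cases. The true algorithm thus stays in $Q$ forever with positive probability, for every starting point in $Q\setminus\{x^\circ\}$ and every step size.

From any starting point with $g(X_0)>g(x^\circ)$, the first stage ends in $Q\setminus\{x^\circ\}$ with positive probability. Indeed, it suffices that the first trial lands sufficiently close to $x^\circ$ and all other trials land outside $\{g\le g(X_0)\}$. The class $\mathcal G$ contains functions with a nondegenerate, non-global local minimizer, for example $\min\{\|x\|^2,\|x-z\|^2-1\}$ with $\|z\|=2$. Together with Section 3.1 this proves the main result.

**Theorem 1** *For the algorithm and the mutation distributions of Section 2.1, the following statements are equivalent.*

*(A) For every $g\in\mathcal G$, every $\ell_0>0$ and Lebesgue-almost every starting point, $g(X_k)\to\min g$ almost surely.*

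*(B) The rule is balanced and $\mathsf E\log^+\|Z\|=\infty$.*

*If (B) fails, then for every continuous coercive $g$ with a nondegenerate local minimizer $x^\circ$, every starting point with $g(X_0)>g(x^\circ)$ and every $\ell_0>0$, the event $\lim_k g(X_k)\ge g(x^\circ)$ has positive probability.* □

For a concrete instance of (B), take $m=\lambda=1$, double the step size after a success, and halve it after a failure. Let $Z$ be a standard Gaussian vector multiplied by the exponential of an independent Cauchy variable.

## 4 Extensions of the Scenario

### 4.1 Convergence Velocity

Assume (B), and let $g\in\mathcal G$ have a unique global minimizer $x^*$, which is nondegenerate. A sufficiently small basin $Q$ around $x^*$ is a whole lower level set of $g$. By Theorem 1, from almost every starting point the algorithm enters $Q\setminus\{x^*\}$ almost surely, and from then on it coincides with the confined algorithm. It therefore suffices to determine the growth of $D_k=-\log\|X_k-x^*\|+O(1)$ in Situation II.

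For an upper bound, consider $P_k=F(U_k)$. Since $\Delta D\ge0$, inequality (8) shows that $P_k$ is a submartingale. By Lemma 2, $\mathsf E(\Delta P)^2\le C$ and $\mathsf P\{\Delta P\ge a\}\ge c$. Fix $y\in\mathbb R$ and $h\ge1$. Let $\tilde\chi$ be the convex $C^1$ function that vanishes on $(-\infty,y+1+b]$, has second derivative $(1+b)/h$ on the adjoining interval of length $h$, and is affine beyond it. Then $\chi=\chi_y-\tilde\chi$ is nondecreasing and takes values in $[0,Ch]$. Inequality (11) and Taylor's formula for $\tilde\chi$ give
$$\mathsf E\Delta\chi(P)\ge c\,\mathbf 1\{y\le P<y+1\}-C/h .$$
Sum over $k$ stages and take $h=\sqrt k$. The expected number of these stages with $P_i\in[y,y+1)$ is then at most $C\sqrt k$, uniformly in $y$. Since $F$ is Lipschitz, the same bound holds for $U_i$. Lemma 2.1 and (2) yield
$$\mathsf ED_k-D_0\le C\,\mathsf E\sum_{i<k}\varphi(U_i)\le C\sqrt k .$$
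Markov's inequality, the Borel–Cantelli lemma along powers of two, and the monotonicity of $D_k$ show that $D_k\le k^{1/2+o(1)}$ almost surely.

For a lower bound, assume in addition that $\mathsf P\{\log\|Z\|>u\}=o(1/u)$. The same then holds for $\xi$, and (2) gives $u\psi(u)\to0$. Fix $0<2s<q<1$. The following passage time estimate is in the manner of Aspandiiarov et al. (1996). If $u_1$ is large and $U>u_1$, then $\Delta U\le\Delta L$ and Taylor's formula give
$$\mathsf E\Delta(U^+)^q\le U^{q-2}\big(C\,U\psi(U)-c\big)\le-c\,U^{q-2}.$$
An excursion thus reaches $U\ge h$ with probability at most $Ch^{-q}$. The expected time until it either does so or ends is at most $Ch^{2-q}$. Its length $\tau$ therefore satisfies
$$\mathsf P\{\tau>h^2\}\le Ch^{-q},\qquad\text{and hence}\qquad \mathsf E\tau^s\le C .$$
Here and below the constants may depend on the initial state.

Let $\sigma_j=\min\{k:D_k\ge j\}$. Every ordinary stage before $\sigma_j$ satisfies $L_k<j+u_1$. By Lemma 6, the expected number of such stages is at most $Cj$ for $j\ge1$. Every other stage before $\sigma_j$ belongs to an excursion that follows one of these stages or starts at time $0$. The subadditivity of $x\mapsto x^s$ now gives $\mathsf E\sigma_j^s\le Cj$. By Markov's inequality and the Borel–Cantelli lemma along powers of two, $\sigma_j\le j^{1/s+o(1)}$ almost surely. Since $s<1/2$ was arbitrary, $D_k\ge k^{1/2-o(1)}$ almost surely. This proves the second result.

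**Theorem 2** *Assume (B), and let $g\in\mathcal G$ have a unique global minimizer $x^*$, which is nondegenerate. Then, for every $\ell_0>0$ and almost every starting point,*
$$\|X_k-x^*\|\ge\exp\big(-k^{1/2+o(1)}\big)\quad\text{almost surely.}$$
*If in addition $\mathsf P\{\log\|Z\|>u\}=o(1/u)$, then $\|X_k-x^*\|=\exp\big(-k^{1/2+o(1)}\big)$ almost surely.* □

The two tail conditions are compatible. The density proportional to
$$\frac1{v^n(\log v)^2\log\log v},\qquad v=16+\|z\|,$$
has $\mathsf P\{\log\|Z\|>u\}$ of order $1/(u\log u)$ and satisfies both.

### 4.2 Exceptional Starting Points and Plateaus

The words "almost every" in Theorem 1 cannot be omitted, whatever the mutation distribution.

**Lemma 8** *Let $g$ be continuous and coercive, and let $g\ge g(X_0)$ in a neighborhood of $X_0$. For every rule (1) and every random vector $Z$ with unbounded support, the parent remains at $X_0$ forever with positive probability.*

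**Proof:**
All improving points lie in an annulus $r_1\le\|y-X_0\|\le r_2$ with $r_1>0$. Until the first success, $\ell_k=\ell_0e^{-ak}$. Let $p_k$ be the success probability of a trial from $X_0$ with this step size. Then $p_k<1$ and
$$\sum_kp_k\le\mathsf E\,\#\{k:r_1\le\ell_0e^{-ak}\|Z\|\le r_2\}\le1+a^{-1}\log(r_2/r_1).$$
Hence $\prod_k(1-p_k)^{m\lambda}>0$. □

Lemma 8 applies to every interior point of a plateau, and these points form a set of positive measure. Thus plateaus above the global minimum cannot be admitted in Theorem 1 either. In particular, the negative theorem of Rudolph (1999), which concerns the class of *all* continuous functions, holds for every mutation distribution with unbounded support.

The picture changes for his own test function if the starting point is drawn from a density in the non-optimal valley. The plateau of that function lies above both valleys. It can be replaced by a tent without affecting the trajectory, and the resulting function belongs to $\mathcal G$. By Theorem 1, the hill is then crossed with probability one if and only if (B) holds.

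## 5 Discussion

Within the family of algorithms considered here, global convergence from a random starting point requires one equation for the rule and one divergent moment for the mutations. Neither condition can make up for the other. If the step size tends to grow on linear functions, as it does in common implementations, then no tail is heavy enough. If the rule is balanced, then Gaussian mutations, Cauchy mutations, and all other mutations with a finite moment of some positive order are still too light.

The guarantee has a price. Near a nondegenerate global optimum, an accuracy of $j$ digits takes at least $j^{2-o(1)}$ stages, rather than a number proportional to $j$. This is nevertheless faster than every polynomial rate for the distribution given after Theorem 2. The same exponent two is known from blind search with a fixed mutation distribution tuned to the desired accuracy (Dietzfelbinger et al. 2010).

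The results are asymptotic. They give no useful bound on the time needed to leave a local basin, and the mutations involved soon exceed the range of standard floating point numbers. They should therefore not be read as a practical alternative to restarts. It remains to determine the distribution of the escape time under (B), and to decide how far the subanalytic and Morse assumptions can be relaxed for functions without plateaus.
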